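\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf The Distributions Reachable by Affine Feedback\\ in Nonlinear Systems, with Applications to Sliced Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine state feedback is the usual controller class in distribution steering. On a linear system it only produces affine images of the initial distribution. We determine what it produces on a controllable analytic system $\dot x=f(x,u)$ in dimension at least two, with any drift and any number of inputs. Unless $f$ belongs to an explicit finite-dimensional family, time-varying affine feedback steers every atomless distribution arbitrarily close to every target. It also moves any $N$ distinct samples exactly onto any $N$ distinct targets. In total variation, every density can be approached from every other, except in a second explicit family, for which we give a complete invariant. These statements hold near every point. They hold globally whenever the initial distribution can be concentrated forward in time and the target backward in time. We verify this condition for all driftless, strict-feedback, and fully actuated mechanical systems. In particular, affine feedback is universal for the discrete-time unicycle.
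\end{abstract}

\section{Introduction}

The goal of distribution steering is to move the law of the state of a dynamical system to a prescribed target. Many methods search over the controllers $u=K_tx+b_t$, which are cheap to store and to optimize \cite{cgp,rt,qi}. Tzikas et al.\ \cite{source} tune such controllers by gradient descent on a sliced distance, which compares the cumulative distribution functions (CDFs) of one-dimensional projections. Their distance vanishes only when two laws coincide. Their method therefore tries to match a whole distribution with finitely many gains per time step.

Whether this is possible at all is a controllability question. For a linear system the answer is no, since every closed-loop map is affine. For the unicycle, Tzikas et al.\ observe a residual error, which they attribute to the nonlinear dynamics, the affine controller, and the optimizer.

\textit{We answer the question for all controllable analytic systems on $\R^n$, $n\ge2$. Near any point, affine feedback can drive the sliced distance from every atomless law to every target to zero if and only if the dynamics are not of the form}
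\begin{equation}\label{eq:proj}
f(x,u)=a+Ax+Bu+(c^\top x+d^\top u)\,x .
\end{equation}
\textit{Thus any other nonlinearity, however weak, makes affine feedback universal, even with one input and a drift that cannot be reversed.} The main result is Theorem~\ref{thm:main}, which is summarized in Table~\ref{tab}. Theorems~\ref{thm:driftless} and~\ref{thm:cascade} make it global for the standard classes of nonlinear systems. The horizon is free throughout, and we make no claim about the convergence of gradient descent.

\begin{table}[t]
\centering
\caption{What affine feedback achieves for each type of system.}\label{tab}
\begin{tabular}{l|ccc}
Type & Projective & Volume & General\\ \hline
Example & linear & pendulum & unicycle\\
Any $N$ samples, exactly & no & yes & yes\\
Any law, sliced distance & no & yes & yes\\
Any density, total variation & no & one invariant & yes
\end{tabular}
\end{table}

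Section~\ref{sec:prior} reviews related results, and Section~\ref{sec:types} defines the three types. Section~\ref{sec:jets} finds the Taylor expansions of the closed-loop flows at a point, and Section~\ref{sec:zoom} turns them into maps on a fixed neighborhood. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:global} gives the global results, and Section~\ref{sec:uni} applies them to the model of \cite{source}.

\section{Prior Work on Reachable Distributions}\label{sec:prior}

For linear systems, the transition matrices produced by linear feedback are studied by Brockett \cite{brockett} and by Abdelgalil and Georgiou \cite{ag}. Qi and Oguri \cite{qi} observe that, under an affine policy, nonlinear dynamics can reach a skewness that linear dynamics cannot. \textit{We show that this effect extends to the entire distribution, and we find all the exceptions.}

Much more is known when the feedback is an arbitrary function of the state. Agrachev and Caponigro \cite{ac} realize every diffeomorphism isotopic to the identity with a bracket-generating driftless system on a compact manifold. Khesin and Lee \cite{kl} prove the corresponding result for densities. Linear systems with nonlinear feedback are treated by Raginsky \cite{raginsky} and, with sliced objectives, by Ito and Dong \cite{ito}. \textit{Our feedback has only $m(n+1)$ parameters at each time.}

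Finite-dimensional families of vector fields appear in ensemble control and deep learning \cite{as,clt}. The closest results to ours are those of Duan and Cai \cite{dc,cd}; see also \cite{sep}. They adjoin one nonlinear field to the family of all affine fields and give sufficient conditions for universal approximation. They also note two obstructions: M\"obius maps in dimension one, and constant Jacobians. Having all affine fields available corresponds to full actuation. \'Alvarez-L\'opez et al.\ \cite{alv} prove distributional universality for affine-invariant families, and show that interpolating samples does not imply it in general. With drift, sufficient conditions are known for mechanical Liouville equations \cite{kps} and under hypotheses on quadratic brackets \cite{bp}. \textit{We give a necessary and sufficient condition, and its local form assumes only analyticity and the controllability of a single state.}

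\section{The Three Types of Systems}\label{sec:types}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
Unless stated otherwise, $n\ge2$, $f$ is real analytic, and the system is \textit{controllable}: any state can be driven to any other by a piecewise continuous input. Solutions may escape in finite time.

We use two classical results \cite{book}. A system satisfies the \textit{rank condition} at a point if the Lie algebra generated by its fields spans the tangent space there. By Nagano's theorem, an analytic system satisfies it at every point whose reachable set has nonempty interior. By Krener's theorem, if it holds at a point, then every neighborhood of the point contains a trajectory from it, with piecewise constant input, whose endpoint depends submersively on the positive durations of the pieces.

\begin{definition}
(\textbf{Closed-loop flows}). For an affine map $\pi:\R^n\to\R^m$, let $f_\pi(x)=f(x,\pi(x))$. Let $\cL$ be the Lie algebra generated by these fields. Let $\cS$ be the set of maps $x(0)\mapsto x(T)$, $T\ge0$, produced by $u=K_tx+b_t$ with piecewise continuous gains.
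\end{definition}

Each element of $\cS$ is an orientation-preserving analytic embedding of an open subset of $\R^n$, and $\cS$ is closed under composition. Convergence of maps will mean uniform convergence of all derivatives on each compact subset of the domain of the limit. In this sense, every element of $\cS$ is a limit of flows with piecewise constant gains.

\begin{definition}
(\textbf{Steering}). Let $\phi_\#\mu$ be the image under $\phi$ of the restriction of $\mu$ to the domain of $\phi$. A probability law $\mu$ can be steered to a probability law $\nu$ \textit{weakly}, or \textit{in total variation}, if $(\phi_j)_\#\mu\to\nu$ in that sense for some $\phi_j\in\cS$.
\end{definition}

In both cases the mass lost to finite escape tends to zero. Let $F^q_\mu(t)=\mu\{x:q^\top x\le t\}$. The sliced distance of \cite{source}, with fixed positive probability densities $p$ and $c(\cdot\mid q)$, is
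\[
\Delta(\mu,\nu)=\iint p(q)\,c(t\mid q)\,|F^q_\mu(t)-F^q_\nu(t)|\,dt\,dq .
\]
Weak steering is the same as driving $\Delta$ to zero. One direction is dominated convergence. Conversely, if $\Delta\to0$, then along subsequences the CDFs converge for almost all $(q,t)$. The characteristic functions then converge almost everywhere to that of $\nu$, which gives weak convergence.

For a positive function $\rho$, write $\dv_\rho X=\rho^{-1}\dv(\rho X)$.

\begin{definition}
(\textbf{Types}). The system is \textit{projective} if $f$ has the form \eqref{eq:proj}. It has \textit{volume type} if it is not projective and there is an analytic $\rho>0$ on $\R^n$ such that
\begin{equation}\label{eq:vol}
\dv_\rho f_\pi\ \text{is constant in $x$, for every affine }\pi .
\end{equation}
Otherwise it has \textit{general type}.
\end{definition}

The type is unchanged by affine changes of the state and by time reversal, $f\mapsto-f$. The fields
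\[
\fp=\{a+Ax+(c^\top x)x\}\cong\mathfrak{sl}_{n+1}(\R)
\]
form the Lie algebra of the projective group. For a projective system every $f_\pi$ lies in $\fp$, so every closed-loop flow is a projective map. Under \eqref{eq:vol}, every closed-loop flow multiplies the measure $\rho\,dx$ by a constant. This second condition is also very restrictive.

\begin{theorem}\label{thm:test}
(\textbf{Form of the volume type}). Condition \eqref{eq:vol} holds if and only if
\[
f(x,u)=f_0(x)+\sum_{a=1}^m u_a\,(b_a+d_ax),
\]
where $b_a\in\R^n$, $d_a\in\R$, $\dv_\rho f_0$ is constant, and $\dv_\rho(b_a+d_ax)=-d_a$.
\end{theorem}
\begin{proof}
Let $D(\cdot,u)=\dv_\rho f(\cdot,u)$. For $\pi=Kx+b$, the function $\dv_\rho f_\pi$ is $D+\tr(\partial_uf\,K)$ evaluated at $u=\pi(x)$. Differentiating in $x_j$, we see that \eqref{eq:vol} is equivalent to
\begin{align*}
0={}&\partial_jD+\sum_a\partial_{u_a}D\,K_{aj}+\sum_{a,i}\partial_j\partial_{u_a}f^i\,K_{ai}\\
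&+\sum_{a,b,i}\partial_{u_a}\partial_{u_b}f^i\,K_{ai}K_{bj}
\end{align*}
for all $x,u,K,j$. The terms of each degree in $K$ must vanish separately. Taking $K$ of rank one in the quadratic term shows that $f=f_0+\sum u_ag_a$. The linear term says that the Jacobian matrix of $g_a$ is $-(\dv_\rho g_a)I$. For $n\ge2$, a scalar Jacobian matrix is constant. The remaining term says that $D$ does not depend on $x$. These conditions also make the displayed expression vanish.
\end{proof}

\subsection*{Specific Cases}
\begin{itemize}
\item Linear systems are projective. So is the system $\dot x_1=x_2+x_1^2$, $\dot x_2=x_1x_2+u$.
\item The pendulum $\ddot q=-\sin q-k\dot q+u$ has volume type, with $\rho=1$.
\item The van der Pol oscillator $\ddot q=(1-q^2)\dot q-q+u$ has general type. Indeed, $\rho$ would depend only on $q$, and $\dot q\,(\log\rho)'+1-q^2$ is never constant.
\item A controllable driftless system $\dot x=\sum u_ag_a(x)$ never has volume type, by Theorem~\ref{thm:test}. If $m<n$ it has general type, because any $m$ fields $b_a+d_ax$ span a Lie algebra, which cannot satisfy the rank condition.
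\end{itemize}

\section{Closed-Loop Flows near a Point}\label{sec:jets}

We work near the origin, which may be any point of the state space.

\subsection{Linear Parts}

The first lemma is essentially due to Sussmann and Jurdjevic \cite{sj} and Sontag \cite{sontag}. We give a proof that allows incomplete fields.

\begin{lemma}\label{lem:loop}
(\textbf{A regular loop}). There is a trajectory from $0$ to $0$ along which the linearized system is controllable.
\end{lemma}
\begin{proof}
For a trajectory $\gamma$, let $\Phi_\gamma$ be the transition matrix of the linearization and $R_\gamma$ its reachable subspace at the final time. Under concatenation, $R_{\gamma'\gamma}=R_{\gamma'}+\Phi_{\gamma'}R_\gamma$. Call $\gamma$ maximal if $\dim R_\gamma$ is as large as possible.

By controllability, each $x$ is the end of a maximal $\gamma$ and the start of a maximal $\gamma'$. Maximality forces $R_\gamma=\Phi_{\gamma'}^{-1}R_{\gamma'}$, so this subspace $W(x)$ depends on neither choice. The concatenation rule shows that $W$ is invariant under open-loop flows and contains the columns of every $\partial_uf(x,u)$. Invariance and Krener's theorem imply that $W$ is smooth. Hence $W$ contains the differences $f(\cdot,u)-f(\cdot,0)$ and all iterated brackets of the fields $f(\cdot,u)$.

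Suppose $\dim W<n$. The rank condition gives $W(x)\oplus\R f(x,0)=\R^n$. Let $\omega$ be the one-form with kernel $W$ and $\omega(f(\cdot,0))=1$. It is constant on each field of the open-loop Lie algebra and zero on brackets, so $d\omega=0$. Then $\omega=d\tau$, and $\dot\tau=1$ along every trajectory. This contradicts controllability. Thus $\dim W=n$, and we extend a maximal trajectory to a loop at $0$.
\end{proof}

The next proof uses the Gramian interpolation of \cite{brockett,ag,raginsky}.

\begin{lemma}\label{lem:lin}
(\textbf{All linear parts occur}). Every matrix of positive determinant equals $D\phi(0)$ for some $\phi\in\cS$ with $\phi(0)=0$.
\end{lemma}
\begin{proof}
Let $(\bar x_t,\bar u_t)$, $0\le t\le T$, be the loop, with transition matrix $\Phi_t$. Put $G_t=\Phi_t^{-1}\partial_uf(\bar x_t,\bar u_t)$ and $\Gamma_t=\int_0^tG_sG_s^\top ds$. Choose linear coordinates with $\Gamma_T=I$.

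If $P+P^\top\succ0$, then $\Psi_t=I-\Gamma_t+\Gamma_tP$ is invertible. Indeed, if $\Psi_t^\top v=0$, the inner product with $\Gamma_tv$ gives
\[
v^\top\Gamma_t(I-\Gamma_t)v+(\Gamma_tv)^\top P^\top(\Gamma_tv)=0 ,
\]
so $\Gamma_tv=0$ and then $v=0$. The affine feedback
\[
u=\bar u_t+G_t^\top(P-I)\Psi_t^{-1}\Phi_t^{-1}(x-\bar x_t)
\]
preserves the loop and has transition matrix $\Phi_t\Psi_t$ along it.

The attainable matrices therefore form a semigroup containing the open set of all such $\Phi_TP$. By polar decomposition this open set contains a rotation, and hence a rotation of finite order. So the semigroup contains a neighborhood of $I$ and equals the connected group $GL_n^+$.
\end{proof}

Fix $\phi,\psi\in\cS$ that fix the origin, with $D\phi(0)=I/2$ and $D\psi(0)=2I$. The Koenigs limits $\alpha=\lim2^j\phi^j$ and $\beta=\lim2^j\psi^{-j}$ converge geometrically on a complex neighborhood of $0$. They are analytic charts, tangent to the identity, with
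\begin{equation}\label{eq:koenigs}
\alpha\circ\phi=\alpha/2,\qquad\beta\circ\psi^{-1}=\beta/2 .
\end{equation}
We choose their domains $U_+$ and $U_-$ so that both map onto a small ball $\mathbb B$ centered at $0$.

For the volume type, both charts carry $\rho\,dx$ to a multiple of Lebesgue measure. Indeed, by \eqref{eq:koenigs} its density $r$ in either chart satisfies $r(y/2)=c\,r(y)$. Setting $y=0$ gives $c=1$, and iterating shows that $r$ is constant.

\subsection{The Lie Algebra}

Let $\cP_k$ be the space of polynomial fields that are homogeneous of degree $k$. For $k\ge1$ we have $\cP_k=\cD_k\oplus\cE_k$, where $\cD_k$ consists of the divergence-free fields and $\cE_k$ of the radial fields $p(y)y$. By Pieri's rule, these are irreducible and non-isomorphic $\mathfrak{gl}_n$-modules. The only other submodules are therefore $0$ and $\cP_k$.

Let $\cV_k\subset\cP_k$ consist of the degree-$k$ Taylor terms at $0$ of the fields of $\cL$, written in the chart $y=\alpha(x)$. A $k$-jet means a Taylor polynomial of order $k$. The list of graded algebras in the next proof is a special case of Cartan's classification \cite{ss}. The affine structure of the feedback is what returns this list to the original coordinates.

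\begin{theorem}\label{thm:lie}
(\textbf{Jets of the Lie algebra}). Suppose the system is not projective. Then the $k$-jets of $\cL$ at $0$ form the space $\cV_0\oplus\dots\oplus\cV_k$. Moreover $\cV_0=\cP_0$, $\cV_1=\cP_1$, and for $k\ge2$,
\[
\cV_k=\begin{cases}\cD_k&\text{for the volume type,}\\ \cP_k&\text{for the general type.}\end{cases}
\]
In both cases $[\cV_2,\cV_k]=\cV_{k+1}$ for $k\ge2$.
\end{theorem}
\begin{proof}
\textit{Grading.} Let $J^k_x$ be the space of $k$-jets of $\cL$ at $x$. For $X,Y\in\cL$, the $k$-jet at $x$ of $(e^{tX})^*Y$ is analytic in $t$, and all its derivatives at $t=0$ lie in $J^k_x$. Thus $e^{tX}$ maps the spaces $J^k_x$ onto one another. They consequently have constant dimension and depend continuously on $x$. By approximation, all of $\cS$ preserves them.

In the chart $\alpha$, the map $\phi$ acts on $\cP_i$ by the scalar $2^{1-i}$. These scalars are distinct, so $J^k_0=\bigoplus_{i\le k}\cV_i$. It follows that $[\cV_i,\cV_k]\subset\cV_{i+k-1}$.

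By Lemma~\ref{lem:lin} and controllability, the closed-loop system for the state and its transition matrix reaches all of $\R^n\times GL_n^+$ from $(0,I)$. Nagano's theorem gives $\cV_0=\cP_0$ and $\cV_1=\cP_1$. Hence each $\cV_k$ is a submodule, and partial derivatives map $\cV_k$ into $\cV_{k-1}$.

\textit{The case $\cV_2\subset\cE_2$ is projective.} The fields $y_1^3e_2\in\cD_3$ and $y_1^2y\in\cE_3$ each have a derivative that is a nonzero multiple of $y_1^2e_2\notin\cE_2$. So in this case $\cV_3=0$, and then $\cV_k=0$ for all $k\ge3$. Thus $\cL\subset\fp$ in the chart $\alpha$.

Let $u,w\in\R^m$, let $\partial_w$ be the derivative in the input direction $w$, and let $\ell$ be a scalar affine function of $x$. Differentiating $f(x,u+\varepsilon\ell(x)w)$ in $\varepsilon$ gives, in this chart,
\begin{equation}\label{eq:mult}
\ell\,\partial_wf(\cdot,u)\in\fp,\qquad \ell^2\,\partial_w^2f(\cdot,u)\in\fp .
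\end{equation}
Choose $g=\partial_wf(\cdot,u)\not\equiv0$. Write $g=\ell_0(y)\,\tilde g(y)$, where $\ell_0$ is a polynomial and $\tilde g$ has coprime polynomial components. The fields $x_ig$ are polynomial in $y$ and parallel to $\tilde g$, so $x_ig=\ell_i(y)\,\tilde g$ with polynomials $\ell_i$.

All of $\ell_0,\dots,\ell_n$ have degree at most two. If one had degree two, then $\tilde g$ would be constant, and an element of $\fp$ would have a nonzero quadratic part of constant direction. This is impossible for $n\ge2$. Hence all the $\ell_i$ are affine, and the coordinate change $x_i=\ell_i(y)/\ell_0(y)$ is projective.

So $\cL\subset\fp$ and \eqref{eq:mult} also hold in the coordinates $x$, and by analyticity they hold on $\R^n$. Take $\ell=1$ and $\ell=x_1$. The second relation forces $\partial_w^2f=0$. The first forces $\partial_wf$ to be affine in $x$ with scalar linear part. Since $f(\cdot,0)\in\fp$, we obtain \eqref{eq:proj}, which was excluded.

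\textit{The remaining cases.} We now have $\cD_2\subset\cV_2$. For $k\ge2$, the bracket $[y_2^2e_1,y_1^ke_2]$ is nonzero, and $[y_2^2e_1,y_1^ke_1]$ has nonzero divergence. Therefore
\[
[\cD_2,\cD_k]=\cD_{k+1},\qquad[\cD_2,\cP_k]=\cP_{k+1}.
\]
So $\cD_k\subset\cV_k$ for all $k\ge2$. If one inclusion is strict, differentiation gives $\cV_2=\cP_2$, and then $\cV_k=\cP_k$ for all $k$.

For the volume type, the fields of $\cL$ have constant divergence in the chart $\alpha$, so $\cV_k=\cD_k$. Conversely, suppose $\cV_k=\cD_k$ for all $k\ge2$. Near $0$, the form $\theta=d\log\det D\alpha$ satisfies
\[
\theta(X)=c(X)-\dv X\qquad(X\in\cL)
\]
with constants $c(X)$. Regard these as linear equations for the covector $\theta(x)$. Their coefficients have rank $n$ everywhere. The minors of order $n+1$ of the augmented system are analytic and vanish near $0$, so they vanish everywhere. Hence $\theta$ extends to an analytic solution on $\R^n$, which is closed by analyticity. Writing $\theta=d\log\rho$ gives \eqref{eq:vol}.
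\end{proof}

\subsection{Jets of the Flows}

Because of the drift, the flow of a field in $\cL$ need not be available to the controller. We show that no Taylor expansion is lost for this reason. The argument uses ideas from the theory of subsemigroups of Lie groups \cite{bjks,lawson}.

Let $H^k$ be the Lie group of $k$-jets at $0$ of orientation-preserving local diffeomorphisms fixing $0$, in the chart $\alpha$. For the volume type we also require the Jacobian determinant to be constant up to $O(|y|^k)$. The Lie algebra of $H^k$ is $\cV_1\oplus\dots\oplus\cV_k$. For $k\ge2$, the kernel of $H^k\to H^{k-1}$ is $\id+\cV_k$, and it commutes with all jets tangent to the identity.

\begin{theorem}\label{thm:jets}
(\textbf{Exact control of jets}). If the system is not projective, then every element of $H^k$ is the $k$-jet of a closed-loop flow that fixes $0$.
\end{theorem}
\begin{proof}
Let $S^k\subset H^k$ be the semigroup of these jets. The $k$-jet at $0$ of a closed-loop flow evolves by a control system on $\mathbb B\times H^k$. By Theorem~\ref{thm:lie}, it satisfies the rank condition at $(0,\id)$. By Krener's theorem it reaches a nonempty open subset of some fiber $\{w\}\times H^k$. Composing with one fixed flow that returns $w$ to $0$ shows that $S^k$ has nonempty interior.

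Lemma~\ref{lem:lin} gives $S^1=H^1$. Assume $S^{k-1}=H^{k-1}$, and consider the additive semigroup
\[
\cT=\{P\in\cV_k:\id+P\in S^k\}.
\]
It suffices to prove $\cT=\cV_k$. For every $s\in S^k$ there is $s'\in S^k$ with $ss'\in\id+\cV_k$. Choosing $s$ in the interior shows that $\cT$ has nonempty interior.

Let $\lambda$ be a linear functional that is nonnegative on $\cT$. We claim that $\lambda=0$.

Suppose $k=2$. Let $P\in\cT$, and let $s$ have linear part $A\in SO(n)$. For $l\in\mathbb N$,
\[
s(\id+P)^ls'=ss'+l\,A_*P,\qquad A_*P=AP(A^{-1}\cdot).
\]
Letting $l\to\infty$ gives $\lambda(A_*P)\ge0$. The average $\bar P$ of $A_*P$ over $SO(n)$ is zero. Indeed, a rotation acting as $-1$ on a plane containing $y$ and $\bar P(y)$ gives $\bar P(y)=\bar P(-y)=-\bar P(y)$. So $\lambda(P)=0$. Since $\cT$ has interior, $\lambda=0$.

Suppose $k\ge3$, and let $P\in\cV_2$ and $Q\in\cV_{k-1}$. Choose $a,a',b,b'\in S^k$ that agree to order $k-1$ with $e^P,e^{-P},e^Q,e^{-Q}$. They differ from these exponentials by elements of the kernel. Also, longer brackets of $P$ and $Q$ have degree greater than $k$. Hence
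\[
a^lb^l(a')^l(b')^l=\id\pm l^2[P,Q]+lR ,
\]
with a fixed sign and a fixed $R\in\cV_k$. Letting $l\to\infty$, and then replacing $P$ by $-P$, gives $\lambda([P,Q])=0$. These brackets span $\cV_k$, so $\lambda=0$.

The claim implies that finitely many elements of $\cT$ positively span $\cV_k$. Their nonnegative integer combinations come within a bounded distance of every point. Since $\cT$ has interior, it also contains arbitrarily large balls. Adding these two sets gives $\cT=\cV_k$.
\end{proof}

\section{A Rescaling Construction}\label{sec:zoom}

The controller works in three phases. It contracts the states toward the origin, applies a weak nonlinearity many times, and expands them again. Rescaling by a contraction is a familiar tool for groups of local diffeomorphisms \cite{lr}. Here the inverse of the contraction is not available, so we expand with $\psi$ instead.

For $s\in\cS$, define
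\[
(R_js)(y)=2^j(\alpha\circ s\circ\alpha^{-1})(2^{-j}y).
\]
Let $\cZ$ be the set of smooth maps $\Theta:\R^n\to\R^n$, invertible or not, such that $R_js_j\to\Theta$ for some sequence $s_j\in\cS$. This set is closed under composition. By a diagonal argument, it is also closed under limits.

\begin{theorem}\label{thm:zoom}
(\textbf{Rescaled limits}). For the general type, $\cZ$ contains every smooth orientation-preserving diffeomorphism of $\R^n$. For the volume type, it contains those with constant Jacobian determinant. For every $\Theta\in\cZ$, the map $\beta^{-1}\circ\Theta\circ\alpha$ is a limit of closed-loop flows.
\end{theorem}
\begin{proof}
If $s(0)=0$, then $R_js\to Ds(0)$. So $GL_n^+\subset\cZ$. By Lemma~\ref{lem:loop} and the implicit function theorem, there is a smooth family of open-loop flows $\sigma_w$ with $\alpha(\sigma_w(0))=w$ for small $w$. Then $R_j\sigma_{2^{-j}v}$ converges to $y\mapsto v+D\sigma_0(0)y$. Hence $\cZ$ contains all orientation-preserving affine maps.

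Let $P\in\cV_k$, $k\ge2$, be a complete field. By Theorem~\ref{thm:jets}, some $s\in\cS$ has $k$-jet $\id+P$. With $h=2^{-j(k-1)}$,
\[
R_js=\id+hP+O(2^{-j}h)
\]
in every $C^r$ norm on compact sets. The convergence of Euler's method gives $R_j(s^{1/h})\to e^P$, so $e^P\in\cZ$.

The complete fields span $\cV_k$. Indeed, their span is a submodule that contains $y_2^ke_1$ and, for the general type, $y_2^{k-1}y_1e_1$. These are the shears and overshears of Anders\'en and Lempert \cite{al}.

Let $\Theta$ be a diffeomorphism as in the statement. After composing with an affine map, assume $\Theta(0)=0$ and $D\Theta(0)=I$. Then $\Theta(ty)/t$, $0\le t\le1$, is a smooth isotopy from $\id$ to $\Theta$. On any compact set, its velocity can be approximated in $C^r$ by fields in $\bigoplus_k\cV_k$ that are piecewise constant in time. For the volume type the velocity is divergence-free, and we approximate a potential for it. By the Lie--Trotter formula, $\Theta$ is a limit of compositions of flows of complete homogeneous fields. So $\Theta\in\cZ$.

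Finally, suppose $R_js_j\to\Theta$. By \eqref{eq:koenigs},
\[
\psi^j\circ s_j\circ\phi^j=\beta^{-1}\circ\eta_j\circ R_js_j\circ\alpha ,
\]
where $\eta_j(y)=2^j(\beta\circ\alpha^{-1})(2^{-j}y)$. Both charts are tangent to the identity, so $\eta_j\to\id$.
\end{proof}

\section{Distribution Steering}\label{sec:main}

\begin{definition}
(\textbf{Compressible and expandable}). A compact set is \textit{compressible} if, for every nonempty open set $U$, some closed-loop flow maps it into $U$. A law is compressible if it can be steered weakly to every point mass. A set or law is \textit{expandable} if it is compressible for the reversed system $\dot x=-f(x,u)$.
\end{definition}

Compressibility is necessary for steering a law to all targets. By \eqref{eq:koenigs} and controllability, every compact set and every law in $U_+\cap U_-$ is compressible and expandable. \textit{The hypotheses of the next theorem therefore hold automatically in a neighborhood of each point. This neighborhood depends neither on the accuracy nor on the number of samples.}

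For the volume type, if $\mu=p\,\rho\,dx$, let $\Lambda(\mu)$ be the law on $\R$ of $\log p(X)$, where $X\sim\mu$.

\begin{theorem}\label{thm:main}
(\textbf{Reachable distributions}). Let \eqref{eq:sys} be analytic and controllable, with $n\ge2$. Let $\mu$ be a compressible law and $\nu$ an expandable law.
\begin{enumerate}
\item If the system is not projective and $\mu$ has no atoms, then $\mu$ can be steered weakly to $\nu$.
\item Suppose the system is not projective. Let $x_1,\dots,x_N$ be distinct points forming a compressible set, and $z_1,\dots,z_N$ distinct points forming an expandable set. Then one closed-loop flow with piecewise constant gains maps each $x_i$ exactly to $z_i$.
\item For the general type, if $\mu$ and $\nu$ have densities, then $\mu$ can be steered to $\nu$ in total variation. Moreover, let $\Psi$ be a smooth orientation-preserving diffeomorphism of $\R^n$, and let $C$ be compressible with $\Psi(C)$ expandable. Then closed-loop flows approximate $\Psi$ in $C^r(C)$ for every $r$.
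\item For the volume type, if $\mu$ and $\nu$ have densities, then $\mu$ can be steered to $\nu$ in total variation if and only if $\Lambda(\nu)$ is a translate of $\Lambda(\mu)$.
\item Suppose the system is projective, $\mu$ has a density, and $\mu$ can be steered weakly to $\nu$. Then $\nu$ is a projective image of $\mu$ or is supported on a hyperplane.
\end{enumerate}
\end{theorem}
\begin{proof}
In parts 1--4 we use embeddings
\[
\mathsf a=\alpha\circ\phi_+,\qquad\mathsf b=\beta\circ\phi_-^{-1},\qquad\phi_\pm\in\cS .
\]
Given $\varepsilon>0$, we can choose them so that the domain of $\mathsf a$ has $\mu$-mass greater than $1-\varepsilon$, and likewise for $\mathsf b$ and $\nu$. We can instead make these domains contain a given compressible set and a given expandable set. By Theorem~\ref{thm:zoom},
\begin{equation}\label{eq:real}
\mathsf b^{-1}\circ\Theta\circ\mathsf a\ \text{ is a limit of elements of $\cS$, if }\Theta\in\cZ .
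\end{equation}

\textit{Part 1.} At a cost $O(\varepsilon)$ in the bounded Lipschitz metric, replace $\nu$ by a finite sum $\sum w_i\delta_{z_i}$, with distinct $z_i$ in the domain of $\mathsf b$. Put $\zeta_i=\mathsf b(z_i)$.

The measure $\mathsf a_\#\mu$ has no atoms. By Fubini's theorem applied to pairs of points, its projection on almost every direction $q$ has a continuous CDF. Fix such a $q$, and choose disjoint compact intervals $I_i$ of projected mass at least $(1-2\varepsilon)w_i$.

Choose a unit vector $v$ for which the numbers $t_i=v^\top\zeta_i$ are distinct. Choose a smooth $h:\R\to\R$ equal to $t_i$ on $I_i$, and a smooth $\gamma:\R\to v^\perp$ with $\gamma(t_i)=\zeta_i-t_iv$. The set $\cZ$ contains all smooth shears, which preserve volume. It also contains all singular linear maps, which are limits of elements of $GL_n^+$. Hence it contains the composition
\[
y\mapsto(q^\top y)e_1\mapsto(q^\top y)e_1+h(q^\top y)e_2\mapsto h(q^\top y)v .
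\]
Follow this by the shear $y\mapsto y+\gamma(v^\top y)$. The result is a map $\Theta\in\cZ$ that equals $\zeta_i$ on the slab $\{q^\top y\in I_i\}$. By \eqref{eq:real}, a closed-loop flow sends mass at least $(1-3\varepsilon)w_i$ arbitrarily close to $z_i$, for all $i$ at once. Let $\varepsilon\to0$.

\textit{Part 2.} Choose $q$ to separate the points $\mathsf a(x_i)$. The same construction then sends $(x_i)$ arbitrarily close to $(z_i)$, and the gains can be taken piecewise constant. It remains to make this exact.

Consider $N$ copies of the system driven by the same gains. Choose $w_1,\dots,w_N\in\R^n$ so that every coordinate separates them. By Lagrange interpolation, the values at these points of the fields $y_a^ke_b$, with $a\ne b$ and $0\le k<N$, span $(\R^n)^N$. By Theorem~\ref{thm:lie}, each such field $P$ is the leading term of some $X\in\cL$, and $\varepsilon^{-k}X(\varepsilon w_i)\to P(w_i)$. So the $N$-point system satisfies the rank condition at some configuration. By analyticity, it does so on an open dense set.

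Let $U=U_+\cap U_-$. By the approximate statement, the reversed system takes $(z_i)$ to a configuration $z'\in U^N$ in this open dense set. By Krener's theorem, the configurations that can be steered to $z'$ include a nonempty open subset of $U^N$. By the approximate statement again, $(x_i)$ can be steered into that subset.

\textit{Part 3.} Put $\mu'=\mathsf a_\#\mu$ and $\nu'=\mathsf b_\#\nu$. It suffices to find a diffeomorphism $\Theta\in\cZ$ with
\begin{equation}\label{eq:tv}
\|\Theta_\#\mu'-\nu'\|_{\mathrm{TV}}=O(\varepsilon).
\end{equation}
Indeed, we can then apply \eqref{eq:real}, because $C^1$ convergence of embeddings implies convergence in total variation of the images of a density. This follows from the change of variables formula, after approximating the density by a continuous one with compact support in the domain.

Approximate $\mu'$ and $\nu'$ in total variation by Gaussian mixtures. The successive conditional CDFs of such a mixture define an orientation-preserving diffeomorphism $\R^n\to(0,1)^n$ that carries it to the uniform law \cite{rosenblatt}. Composing one of these maps with the inverse of the other gives \eqref{eq:tv}.

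For the statement about $\Psi$, note that $\mathsf a$ agrees near $C$ with an orientation-preserving diffeomorphism of $\R^n$. To see this, cut off the field that generates $\phi_+$, and extend $\alpha^{-1}$ from a closed ball in $\mathbb B$ by the disc theorem. The same holds for $\mathsf b$ near $\Psi(C)$. With these extensions, take $\Theta=\mathsf b\circ\Psi\circ\mathsf a^{-1}$ in \eqref{eq:real}.

\textit{Part 4.} Suppose $(\phi_j)_\#\mu=p_j\rho\,dx$ converges to $\nu=p_\infty\rho\,dx$ in total variation. Then $\log p_j\to\log p_\infty$ in $\nu$-probability. So the law of $\log p_j$ under $(\phi_j)_\#\mu$ converges weakly to $\Lambda(\nu)$. Since $\phi_j$ multiplies $\rho\,dx$ by a constant, this law is a translate of $\Lambda(\mu)$, up to a vanishing mass. The translations are bounded by tightness, which proves necessity.

For sufficiency, we again prove \eqref{eq:tv}. Both $\mathsf a$ and $\mathsf b$ carry $\rho\,dx$ to multiples of Lebesgue measure. Let $p$ and $p'$ be the Lebesgue densities of $\mu'$ and $\nu'$. After applying a dilation to $\mu'$, the law of $\log p$ under $\mu'$ is within $O(\varepsilon)$ in total variation of the law of $\log p'$ under $\nu'$.

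Round both densities down to powers of $1+\varepsilon$. The volumes $V_i$ and $V_i'$ of the resulting level sets satisfy $\sum_i(1+\varepsilon)^i|V_i-V_i'|=O(\varepsilon)$. Keep finitely many levels, and approximate them by slightly shrunken cubes of a fine grid. Up to $O(\varepsilon)$ in $L^1$, this gives
\[
p=\sum_lc_l\mathbf 1_{Q_l},\qquad p'=\sum_lc_l\mathbf 1_{Q'_l},
\]
where each of the two finite families consists of disjoint translates of the same closed cube.

Since $n\ge2$, the two lists of centers are joined by a path of lists of distinct points. Dilate the first list by a large factor, follow the dilated path, and contract to the second list. This translates each $Q_l$ to $Q_l'$ without collisions. Cutting off potentials of the velocities extends the motion to a compactly supported divergence-free flow. Its final map lies in $\cZ$ and gives \eqref{eq:tv}.

\textit{Part 5.} The flows $\phi_j$ are induced by matrices $M_j$ acting on homogeneous coordinates. Normalize them so that, along a subsequence, $M_j\to M\ne0$. The law $\mu$ gives no mass to the kernel of $M$, so $\nu$ is the image of $\mu$ under the map induced by $M$. If $M$ is invertible, this is a projective map. Otherwise its range lies in a hyperplane.
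\end{proof}

The pendulum shows that the choice of distance matters. Affine feedback can steer a uniform law to a Gaussian in the sliced distance. It cannot do so in total variation, because $\Lambda$ is a point mass for the first law and not for the second. By Pinsker's inequality, it cannot do so in Kullback--Leibler divergence either.

\section{Global Steering}\label{sec:global}

Call a system \textit{globally compressible} if it is controllable and all compact sets are compressible and expandable. For such a system, Theorem~\ref{thm:main} applies to all laws and all samples in $\R^n$.

\subsection{Driftless Systems}

We need to recover multiplication by a function from Lie brackets. The following lemma and its method are due to Razmyslov \cite{razmyslov}. We prove the form that we use.

\begin{lemma}\label{lem:raz}
(\textbf{Multiplication from brackets}). There is a real noncommutative polynomial $c$ such that, for all smooth fields $X_i$ on $\R^n$, the operator $c(\ad X_1,\ad X_2,\dots)$ is multiplication by a function $a$. For some choice of the fields, $da(0)\ne0$.
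\end{lemma}
\begin{proof}
Let $M=n^2+2n$ and $\fg=\fp\otimes\mathbb C$. For $z\in\fg^M$, define $\det z$ using a basis of $\fp$.

\textit{Step 1.} Let $\mathcal R$ be the algebra of functions $\fg^M\to\operatorname{End}\fg$ generated by $\ad z_1,\dots,\ad z_M$. We show that it contains $(\det z)^sI$ for some $s\ge1$. Let $\mathcal J$ be the ideal spanned by the values on $\mathcal R$ of the Capelli polynomial
\[
\sum_{\sigma}\operatorname{sgn}(\sigma)\,b_0a_{\sigma(1)}b_1\cdots a_{\sigma(M^2)}b_{M^2}.
\]
This polynomial alternates in $\dim\operatorname{End}\fg$ arguments. Replacing each $a_i$ in turn by $Ta_i$ and summing therefore multiplies it by $M\tr T$. So $\mathcal J$ is stable under multiplication by the entries $\kappa_{ij}=\tr(\ad z_i\ad z_j)$ of the Killing matrix.

The Capelli polynomial does not vanish on $\operatorname{End}\fg$. By Burnside's theorem, words in $\ad\fg$ span this algebra. Substituting words in distinct letters thus gives a multilinear polynomial $w$, in $r$ letters, that does not vanish on $\ad\fg$. Its values $w(\ad z_I)$, $I\in\{1,\dots,M\}^r$, lie in $\mathcal J$. Let $\tilde w$ be $w$ with every word reversed. When $z$ is a basis, let $(\kappa^{ij})=\kappa^{-1}$ and
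\[
\Omega=\sum_{I,J}\kappa^{i_1j_1}\cdots\kappa^{i_rj_r}\,w(\ad z_I)\,\tilde w(\ad z_J).
\]
This operator does not depend on the basis. It commutes with the automorphisms of $\fg$, so it is scalar. In a basis of the compact real form with $\kappa=-I$, the matrices $\ad z_i$ are real and skew-symmetric, and $\Omega=\sum_Iw(\ad z_I)w(\ad z_I)^\top\ne0$. By Cramer's rule, $(\det\kappa)^r\Omega\in\mathcal J$. This is a nonzero multiple of $(\det z)^{2r}I$, so $s=2r$ works.

Take a polynomial representing $(\det z)^sI$. Keep its part of degree $sM$, average over linear substitutions from $SU(M)$, and take the real part. We obtain a real $SL_M$-invariant polynomial $c_0$ that acts as the identity on $\fp$ when evaluated on the chosen basis of $\fp$. By invariance under diagonal matrices, each of its monomials contains every letter exactly $s$ times.

\textit{Step 2.} Let $X_1,\dots,X_M$ be smooth fields. After a substitution from $SL_M(\R)$, all but the first $n$ vanish at a given point, and the last $n$ vanish there to second order. A bracket with one of the first $n$ fields lowers the order of vanishing by at most one. A bracket with one of the last $n$ raises it by at least one, and the others do not lower it. So $c_0(\ad X_1,\dots,\ad X_M)Y$ vanishes at the point whenever $Y$ does. The operator is therefore multiplication by a matrix function $E(x)$. For the basis of $\fp$ we have $E=I$, since $\fp$ contains the constant fields.

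\textit{Step 3.} Consider all polynomials without constant term that always act by a matrix function. Their values $E(0)$, over all choices of fields, form an algebra that contains $I$ and is invariant under conjugation. It is thus $\R I$ or the full matrix algebra. In the first case take $c=c_0$. In the second, use Formanek's theorem \cite{formanek} that some polynomial without constant term takes only scalar values on $n\times n$ matrices, not all of them zero. Substituting suitable polynomials of the above kind into it gives $c$.

In either case $a(0)\ne0$ for some fields. Cutting off the fields makes $a$ compactly supported and nonzero. A translation then gives $da(0)\ne0$.
\end{proof}

\begin{theorem}\label{thm:driftless}
(\textbf{Driftless systems}). Every controllable analytic system $\dot x=\sum_iu_ig_i(x)$ on $\R^n$, $n\ge2$, is globally compressible.
\end{theorem}
\begin{proof}
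Time reversal only changes the sign of $u$. By controllability, it suffices to move each ball into arbitrarily small neighborhoods of one point.

Suppose the system is projective, so $f=Bu+(d^\top u)x$. If $d\ne0$, use a constant input with $d^\top u=-1$. If $d=0$, then $B$ has rank $n$, and we use a gain with $BK=-I$.

Otherwise the system has general type, and $\cL$ has all jets at $0$ by Theorem~\ref{thm:lie}. Let $\mathcal A$ be the algebra of analytic functions $a$ with $a\cL\subset\cL$. In Lemma~\ref{lem:raz}, $da(0)$ depends on finitely many derivatives of the fields, so they can be chosen in $\cL$. Hence $\mathcal A$ contains a nonconstant function. Also $X\mathcal A\subset\mathcal A$ for $X\in\cL$, because
\[
(Xa)Y=[X,aY]-a[X,Y].
\]

Suppose $\mathcal A$ does not separate two distinct points $x$ and $x'$. Choose an affine function with $\ell(x)=1$ and $\ell(x')=0$. Since $\ell g_i\in\cL$, the function $\ell\cdot(g_ia)$ lies in $\mathcal A$. Thus $(g_ia)(x)=0$ for all $a\in\mathcal A$. Iterating, all derivatives $g_{i_1}\cdots g_{i_r}a$ vanish at $x$. By the rank condition and analyticity, every $a\in\mathcal A$ is constant, a contradiction.

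By the Stone--Weierstrass theorem, $\mathcal A$ is dense in the continuous functions on each closed ball. Since $\cL$ is an $\mathcal A$-module that spans every tangent space, it is dense in the continuous fields there. Choose $X\in\cL$ with $|X(x)+x|<\delta$ on a large ball centered at $0$. Its flow eventually maps that ball into $\{|x|<2\delta\}$. Since $f_{-\pi}=-f_\pi$, the Lie--Trotter and commutator product formulas approximate this flow by elements of $\cS$.
\end{proof}

\subsection{Cascades}

A standard high-gain argument extends the property to many systems with drift.

\begin{theorem}\label{thm:cascade}
(\textbf{Adding actuator dynamics}). Consider the analytic system
\[
\dot z=F(z,v),\qquad\dot v=h(z,v)+G(z,v)u ,
\]
where $G+G^\top\succ0$. Suppose that $z$ is absent, or that $\dot z=F(z,v)$ with input $v$ is globally compressible. Then the full system is globally compressible. Here dimension one is allowed.
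\end{theorem}
\begin{proof}
Fix a compact set and a target $(z_*,v_*)$. Choose an affine feedback $v=\pi_t(z)$, $0\le t\le T$, that brings the projection of the set close to $z_*$. By approximation, assume that it is smooth in $t$ and that $\pi_T\equiv v_*$. Apply the affine feedback $u=-ke$, where $e=v-\pi_t(z)$. While the state stays in a fixed compact set,
\[
|e(t)|\le|e(0)|\exp(-ckt)+c'/k ,
\]
with $c,c'>0$ independent of $k$. So $e$ is bounded, and $e(T)$ and $\int_0^T|e|\,dt$ tend to zero as $k\to\infty$. By Gronwall's inequality, $z$ converges uniformly to the trajectory generated by $\pi_t$. These bounds also keep the state in a fixed compact set for large $k$. This proves compressibility. The reversed system has the same form after $u\mapsto-u$.

To prove controllability, consider the module generated over the smooth functions by the open-loop Lie algebra. It is closed under brackets and contains the fields $\partial_{v_i}$. Hence it contains $F\cdot\partial_z$, all its derivatives in $v$, and their brackets. By analyticity in $v$, these span the values of all brackets of the fields $F(\cdot,v')$. So the rank condition holds everywhere. By Krener's theorem, each target is reachable from a nonempty open set, and we have shown that every such set can be reached.
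\end{proof}

The following analytic systems are therefore globally compressible.
\begin{itemize}
\item Fully actuated mechanical systems $M(q)\ddot q=h(q,\dot q)+u$, with $M\succ0$. Such a system is projective only if its state equations are affine in $(q,\dot q,u)$.
\item Strict-feedback systems $\dot x_i=h_i(x_1,\dots,x_i)+G_i(x_1,\dots,x_i)x_{i+1}$, with $G_i>0$ and $x_{n+1}=u$.
\item Controllable driftless systems whose velocity inputs are driven by forces, as in Theorem~\ref{thm:cascade}.
\end{itemize}

\subsection{Compressibility Is Not Automatic}

Some hypothesis beyond controllability is needed for a global result. Consider
\begin{align*}
\dot x_1&=(1+x_1^2)\big(\sin u_1+(u_3-x_2^2)^2+(u_4-x_2^3)^2\big),\\
\dot x_2&=\sin u_2 .
\end{align*}
This system is controllable, since we may take $u_3=x_2^2$ and $u_4=x_2^3$ along a planned trajectory.

Start four states at $x_2=L,2L,3L,4L$, with $L$ large. For $t\le1$, each $x_2$ moves by at most one. At each time, some unit vector in $\R^4$ annihilates the values at the four states of all affine functions. By Vandermonde's determinant, its pairings with the values of $(x_2/L)^2$ and $(x_2/L)^3$ cannot both be small. Under any affine feedback, the sum of the four values of $\arctan x_1$ therefore grows at a rate of at least $cL^4-4$, with $c>0$ independent of $L$. One state escapes before time one, and until then the states remain far apart. So this four-point set is not compressible.

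\section{The Discrete-Time Unicycle}\label{sec:uni}

For driftless systems, small gains have the same effect as a small time step. The results therefore carry over to the Euler model
\begin{equation}\label{eq:euler}
x_{t+1}=x_t+\Delta t\sum_{i=1}^mu_{i,t}\,g_i(x_t),\qquad u_t=K_tx_t+b_t .
\end{equation}

\begin{corollary}
(\textbf{Nonholonomic systems in discrete time}). Let $g_1,\dots,g_m$ be analytic fields that satisfy the rank condition on $\R^n$, with $m<n$. Fix any $\Delta t>0$ and any positive bound on the gains. Then \eqref{eq:euler} can steer every atomless law weakly to every law, and every density to every density in total variation. It can also move any $N$ distinct states exactly onto any $N$ distinct states.
\end{corollary}
\begin{proof}
The continuous-time system is controllable by the Chow--Rashevskii theorem. It has general type and is globally compressible, so Theorem~\ref{thm:main} applies to all data.

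Replace each interval of duration $\tau$ with constant feedback $\pi$ by $L$ steps of \eqref{eq:euler} with feedback $\tau\pi/(L\Delta t)$. As $L\to\infty$, the gains tend to zero. The resulting maps converge to the flow in $C^1$ on compact sets, jointly in the state and the durations. This gives both approximate statements.

In the proof of part 2 of Theorem~\ref{thm:main}, Krener's theorem lets us choose the final configuration to depend submersively on the durations. By the inverse function theorem, for large $L$ a small change of the durations restores the exact match.
\end{proof}

The model in \cite{source} has $g_1=(\cos\theta,\sin\theta,0)$ and $g_2=(0,0,1)$, which satisfy the rank condition. Its initial law, with Gaussian position and zero heading, has no atoms. Hence, for every target, the infimum of the sliced distance over horizons and affine controllers is zero. The $3000$ samples of that experiment can even be placed exactly on any $3000$ distinct states. Neither the dynamics nor the controller class imposes a positive lower bound on the error.

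\section{Conclusion}

We classified controllable analytic systems by what affine feedback can do to a distribution. Outside the projective family, it matches all targets in the sliced distance and interpolates all samples, locally in every case and globally for the standard system classes. In total variation, the only further obstruction is a volume that every closed loop preserves up to scale. Our construction gives no useful bound on the horizon. Finding such bounds, and deciding when gradient descent finds the controllers whose existence we proved, remain open.

\end{document}
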